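# Relay Pricing in Ad Hoc Networks: Limits on Approximate Equilibria

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Qiu and Marbach analyzed relay pricing in the limit of perfectly elastic demand and left the general equilibrium problem open. We show that for every positive value of their elasticity bound, even a rough equilibrium in deterministic prices may not exist. Call prices an $\alpha$-equilibrium if no relay can multiply its income by more than $\alpha$. Consider loss-free networks in which each user either sends or relays, each route has at most $h\ge2$ relays, and each relay shares at most $d\ge1$ routes with other relays. We construct such networks with no $\alpha$-equilibrium for any given $\alpha<\max\{h,\lfloor d/4\rfloor\}$, and prove that $\alpha=(h-1)d+\ln d+2$ always suffices. The bounds agree up to a constant factor when either $h$ or $d$ is bounded. When marginal utilities may be unbounded but revenues are bounded, we find the exact threshold for all $h$ and $d$.**

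## I. Introduction

In an ad hoc network, a user reaches distant destinations only if other users forward its packets. Qiu and Marbach [1] let each user set a price for this service. They analyze an iterative algorithm whose limit points maximize both the net benefit of each user and the social welfare. Their analysis bounds the ratio of a relay's demand to the slope of that demand by a constant $L$, and takes the limit $L\to0$. They close by asking what the system equilibrium is in the general case.

One would hope that for small $L$ there are prices at which every user does almost as well as it can. This is false, even if we give up social welfare and compute the prices centrally. For every $L>0$ and every factor $\alpha$, there is a network in which, at every price vector, some relay can multiply its income by more than $\alpha$. The aim of this paper is to determine how large this unavoidable factor can be.

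Relays on a common route sell perfect complements, a market first studied by Cournot [2]. Chawla and Roughgarden [3] bound the efficiency of equilibria when owners of capacitated links set prices, and observe that exact pure equilibria can fail to exist. The closest model is that of Babaioff, Blumrosen and Nisan [4], where sellers are the vertices of a graph and each edge is a buyer of one unit. There, prohibitive prices always form an equilibrium, so the authors require sellers without revenue to charge zero. They prove that such equilibria exist on trees and ask about general graphs; we give a counterexample. In [5] they prove existence of non-trivial equilibria for two sellers with one common demand curve.

We know of no earlier bounds on the factor needed for approximate equilibria to exist in these pricing games. The form of our question follows Christodoulou *et al.* [6], who prove non-existence and hardness results for approximate equilibria of weighted congestion games. Simulating logic gates by players with separated payoff scales is an idea used in [6] and [7]. Our gates form a cycle, so the scale lost at each gate must be regained, and this step determines our bound.

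Section II gives the model and summarizes the results. Section III proves the upper bound. Sections IV and V give lower bounds for long and for short routes. Section VI shows that the upper bound is exact for a wider class of utilities. Section VII treats relays with their own traffic, packet loss, and the question from [4].

## II. Pricing Model

We use the model of [1]. User $m$ has capacity $C_m$, utility $U_m$, and a fixed set $r_m$ of relays. The set of users served by $n$ is $G(n)$. User $n$ charges $\mu_n\ge0$ per unit flow, so user $m$ faces the route price $\lambda_m=\sum_{n\in r_m}\mu_n$.

### A. Utility and Demand

We work in a special case singled out in [1]: each user is a *host*, which only sends, or a *router*, which only relays. There are $N$ users, of which $M$ are routers. Hosts have nonempty routes and satisfy the utility assumption of [1].

*Assumption 1:* $U_m$ is twice continuously differentiable with bounded derivative, strictly concave on $[0,C_m]$, and constant on $[C_m,\infty)$, with $U_m(0)=0$.

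The demand $D_m(\lambda)$ is the rate $x\in[0,C_m]$ that maximizes $U_m(x)-\lambda x$. It is continuous and non-increasing, and it vanishes beyond a finite price. We call any demand function with these three properties *simple*.

*Assumption 2:* Every user is a host or a router, and every router $n$ has $C_n\ge\sum_{m\in G(n)}C_m$.

No packet is then lost. The external demand and the net benefit of router $n$ are

$$I_n(\mu)=\sum_{m\in G(n)}D_m(\lambda_m),\qquad R_n(\mu)=\mu_nI_n(\mu).\tag{1}$$

Following [1], let $l_n$ be the absolute ratio of $I_n$ to its right derivative in $\mu_n$, taken to be zero if that derivative is infinite. The network is *$L$-elastic* if $l_n\le L$ wherever $I_n>0$.

### B. Approximate Equilibria

Hosts always send at their optimal rates, so only routers can gain by deviating. Let $T_n(\mu)=\sup_{p\ge0}R_n(p,\mu_{-n})$. For $\alpha\ge1$, the vector $\mu$ is an *$\alpha$-equilibrium* if

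$$T_n(\mu)\le\alpha R_n(\mu)\quad\text{for every router }n.$$

For $\alpha=1$, this says that everyone solves the user problem of [1].

We measure gains by a ratio because multiplying all utilities by a constant multiplies prices, incomes and $l_n$ by that constant. Both $L$ and any additive error can therefore be made small by a change of currency. The next lemma combines this observation with a smoothing step.

*Lemma 1:* Suppose that given routes and simple demands admit no $\alpha$-equilibrium. Then for every $L>0$ there is an $L$-elastic network with the same routes that satisfies Assumptions 1 and 2 and has no $\alpha$-equilibrium.

*Proof:* Let all demands vanish on $[V,\infty)$. Replacing a price above $V$ by $V$ changes no $R_n$ or $T_n$. By continuity on $[0,V]^M$, there is $\eta>0$ such that

$$\max_n\,\big(T_n(\mu)-\alpha R_n(\mu)\big)\ge\eta\quad\text{for all }\mu.\tag{2}$$

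Let $\hat D_m$ be a Bernstein polynomial of $D_m$ on $[0,V]$ with uniform error at most $\epsilon$. It is non-increasing and vanishes at $V$. Put

$$\tilde D_m(\lambda)=\hat D_m(\lambda)+\epsilon\big(1-\sqrt{\lambda/V}\big)$$

on $[0,V]$, and $\tilde D_m=0$ beyond. Each $R_n$ and $T_n$ changes by at most $2\epsilon VN$, so for small $\epsilon$ there is still no $\alpha$-equilibrium.

Set $C_m=\tilde D_m(0)$ and $U_m(x)=\int_0^{\min\{x,C_m\}}\tilde D_m^{-1}(y)\,dy$, and give the routers enough capacity. On $(0,V]$ the derivative $\tilde D_m'$ is continuous and at most $-\epsilon/(2V)$, and it tends to $-\infty$ at zero. Hence $U_m''$ is continuous and negative on $[0,C_m)$, and $U_m'$ and $U_m''$ tend to zero at $C_m$. This gives Assumption 1.

The bound on $\tilde D_m'$ also gives $l_n\le L_0:=2V\max_mC_m/\epsilon$, where $m$ ranges over hosts. Finally, multiply all utilities by $L/L_0$. ■

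### C. Linear Flows

A *linear flow* with *choke price* $v$ and *weight* $w$ is a host with demand $(4w/v)[1-\lambda/v]^+$. If a router charges $p$ and the other routers on the route charge $q$ in total, its income from this flow is

$$4w\,\frac pv\Big[1-\frac{p+q}{v}\Big]^+.\tag{3}$$

This is at most $w$ and at most $4wp/v$. At $p=v/2$ it is at least $w(1-2q/v)$.

### D. Results

A route is *private* if it has one router and *shared* otherwise. Let every route have at most $h\ge2$ routers, and let every router lie on at most $d\ge1$ shared routes. Define $1=A_0<A_1<\cdots$ by

$$\frac1{A_j}+\frac{h-1}{A_j-A_{j-1}}=1.\tag{4}$$

Then $A_j-A_{j-1}=(h-1)+(h-1)/(A_j-1)$. This implies $A_j-1>j(h-1)$, so the last term is below $1/j$, and

$$(h-1)d+1<A_d<(h-1)d+\ln d+2.$$

Table I lists our bounds, all under Assumption 2. The first two lower bounds hold for $L$-elastic networks, for every $L>0$. Assumption 3, stated in Section VI, allows unbounded marginal utilities.

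TABLE I. EXISTENCE OF $\alpha$-EQUILIBRIA

| Utilities | Parameters | Can fail for any $\alpha$ below | Guaranteed for $\alpha$ above |
|---|---|---|---|
| Assumption 1 | $h,d$ | $\max\{h,\lfloor d/4\rfloor\}$ | $A_d$ |
| Assumption 1 | $M\ge2$ | $M$ | $2M(1+\ln M)$ |
| Assumption 3 | $h,d$ | $A_d$ | $A_d$ |
| Assumption 3 | $M\to\infty$ | $M\ln M-M$ | $(1+o(1))M\ln M$ |

## III. Existence of Approximate Equilibria

We fix prices in rounds. In each round, the router that could earn the most divides its best price with enough other routers to protect the incomes of all of them.

Consider a family of routes $r_m$ with weights $a_m>0$, all containing one router $n$. For a subfamily $J$, let $w_k(J)$ be the total weight of the routes in $J$ that contain $k$. The *load* of $m\in J$ is

$$\sum_{k\in r_m}\frac1{w_k(J)}.$$

*Lemma 2:* Let the weights sum to $\alpha\ge1$. If $\alpha\ge A_d$, or if $\alpha>M(1+\ln\alpha)$, then some nonempty $J$ has all loads at most one.

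*Proof:* Suppose that $\alpha\ge A_d$. Let $J_j$ consist of all private routes and the $j$ heaviest shared routes, and let $W_j$ be its weight. Take the least $j$ with $W_j\ge A_j$; it exists because there are at most $d$ shared routes. If $j=0$, every load in $J_0$ is $1/W_0\le1$. Otherwise each shared route in $J_j$ has weight at least $W_j-W_{j-1}>A_j-A_{j-1}$. Since $w_n(J_j)\ge A_j$, every load is at most the left side of (4).

Now suppose that $\alpha>M(1+\ln\alpha)$. Define the concave function $\phi$ by $\phi(w)=w$ for $w\le1$ and $\phi(w)=1+\ln w$ for $w\ge1$. Put

$$\Psi(J)=\sum_{m\in J}a_m-\sum_k\phi(w_k(J)).$$

This is zero on the empty family and positive on the full family. Let $J$ be a maximizer that is minimal under inclusion. Removing any $m\in J$ strictly decreases $\Psi$, so

$$a_m>\sum_{k\in r_m}\big(\phi(w_k(J))-\phi(w_k(J)-a_m)\big)\ge a_m\sum_{k\in r_m}\min\Big\{1,\frac1{w_k(J)}\Big\}.$$

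The last sum is below one. Thus none of its terms equals one, and the sum is the load of $m$. ■

*Proposition 1:* Under Assumptions 1 and 2, an $\alpha$-equilibrium exists if $\alpha\ge A_d$, or if $\alpha\ge1$ and $\alpha>M(1+\ln\alpha)$. The second condition holds for $\alpha=2M(1+\ln M)$.

*Proof:* Initially all routers are *free* and charge zero. In each round, let $T$ be the largest value of $T_n(\mu)$ among free routers. If $T=0$, stop; the free routers then satisfy the equilibrium condition. Otherwise let router $n$ attain $T$ at price $p$.

Give each $m\in G(n)$ the weight $a_m=\alpha pD_m(\lambda_m+p)/T$, where $\lambda_m$ is the current route price. These weights sum to $\alpha$. Discard routes of weight zero, delete the fixed routers from the other routes, and let $J$ be given by Lemma 2. Fix every free router $k$ on a route of $J$ at the price $p/w_k(J)$. At least one router is fixed in each round, so the process ends.

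The price of each route in $J$ has risen by at most $p$, and it never changes again. The final income of $k$ is therefore at least

$$\frac p{w_k(J)}\sum_{m\in J:\,k\in r_m}D_m(\lambda_m+p)=\frac T\alpha.$$

At the start of the round we had $T_k\le T$. Prices never fall, so this also holds at the end. ■

## IV. Lower Bound for Long Routes

Our first example has one shared route, whose revenue decays very slowly in its price. While this route is in use, its cheapest router wants to raise its price. Once the route is unprofitable, router 1 leaves for a private customer. The other routers then lower their prices, and router 1 wants to return.

*Proposition 2:* Let $1\le\alpha<h$ and $L>0$. There is an $L$-elastic network with $h$ routers, $h+1$ hosts and $d=1$ that satisfies Assumptions 1 and 2 and has no $\alpha$-equilibrium.

*Proof:* By Lemma 1, we may use simple demands. Choose $K>1$ and $\delta>0$ with $c:=(1-1/K)K^{-\delta}>\alpha/h$. Put $\gamma=1/(4h^2)$ and $\Lambda=K\gamma^{-1/\delta}$. Choose $0<\epsilon\le\gamma$ with $\alpha\epsilon/\gamma<c-\alpha/h$.

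One host uses all $h$ routers and has demand

$$D(\lambda)=\min\{1,\lambda^{-1-\delta}\}\cdot\min\{1,[2-\lambda/\Lambda]^+\}.$$

Router 1 has a private linear flow of weight $1/(2h)$ and choke price $4\Lambda/\epsilon$. Each other router has a private linear flow of weight $\epsilon$ and choke price $1/(2h)$. Suppose that $\mu$ is an $\alpha$-equilibrium.

*Case $\mu_1\ge2\Lambda$.* The shared flow is zero. Routers $2,\dots,h$ must have positive income, so each charges less than $1/(2h)$. At price $1/2$, router 1 would then carry the shared flow at rate one. Hence $T_1\ge1/2>\alpha/(2h)\ge\alpha R_1$, a contradiction.

*Case $\mu_1<2\Lambda$.* By (3), every router earns at most $\epsilon$ from its private flow. Let $\lambda=\sum_k\mu_k$ and $g=\lambda D(\lambda)$. Since $R_1\ge T_1/\alpha\ge2\gamma$, we have $g\ge\gamma$. With $\bar\lambda=\max\{1,\lambda\}$ we also have $g\le\bar\lambda^{-\delta}$, and hence $K\bar\lambda\le\Lambda$.

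The cheapest router earns at most $g/h+\epsilon$. By raising its price until the route price is $K\bar\lambda$, it would earn at least

$$(K-1)\bar\lambda\,(K\bar\lambda)^{-1-\delta}=c\bar\lambda^{-\delta}\ge cg>\alpha(g/h+\epsilon).$$

This is again a contradiction. ■

## V. Lower Bound for Short Routes

We now take $h=2$ and $d\ge8$. Put $K=\lfloor d/4\rfloor$, let $1\le\alpha<K$, and fix a rational $\beta\in(\alpha,K)$.

A *kernel* of a directed graph is a vertex set $Q$ such that a vertex lies in $Q$ exactly when it has no out-neighbor in $Q$. Let $\Gamma$ be a directed graph with in-degrees and out-degrees at most two. We build a network whose $\alpha$-equilibria encode kernels of $\Gamma$.

A router switches a neighbor's flow off by charging a high price. We make that flow lighter, by a factor $\beta$, than the flows that dictate the router's choice. To recover this loss, each router in a layer switches many flows with different choke prices, which it cannot exploit together. In turn it receives $K$ flows with a common choke price, which it can. Each layer thus gains a factor $K/\beta>1$.

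### A. Construction

Let $\omega_t=(K/\beta)^{t-1}$, and choose $S$ with $\omega_S\ge\beta^6$. Each vertex $i$ of $\Gamma$ has a *block* of routers, consisting of a *hub*, $S$ *layers* and an *exit*. Each layer has $K$ *plus* routers and $K$ *minus* routers.

Each router has a *low level* and a *high level*. All levels are distinct powers of $b^2$, for an integer $b\ge4$ chosen below. In increasing order, they form these groups:

1. the low levels of the hubs, of layers $1,2,\dots,S$, and of the exits;
2. the high levels of layers $S,S-1,\dots,1$, of the hubs, and of the exits.

All flows are linear and are listed in Table II. The route of a flow consists of its *owner* and at most one *controller*. Its choke price is one of the owner's two levels. Except in the second row, owner and controller lie in the same block.

TABLE II. FLOWS OWNED BY BLOCK $i$

| Owner | Controller | Choke price | Weight |
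|---|---|---|---|
| hub | none | low | $\beta^3$ |
| hub | exit of block $j$, for each arc $i\to j$ | high | $\beta^4$ |
| each plus router of layer 1 | hub | low | $\beta^2$ |
| each plus router of layer 1 | none | high | $\beta$ |
| each minus router of layer 1 | hub | high | $\beta^2$ |
| each minus router of layer 1 | none | low | $\beta$ |
| each router of layer $t+1$ | each router of layer $t$ of the same sign | low | $\omega_t$ |
| each router of layer $t+1$ | each router of layer $t$ of the other sign | high | $\omega_t$ |
| exit | one plus router of layer $S$ | low | $\beta^6$ |
| exit | none | high | $\beta^5$ |

Every router lies on at most $4K\le d$ shared routes. The choke price of a shared flow lies strictly between the two levels of its controller. Flows with the same controller have distinct choke prices.

Let $\Omega$ be the sum of all weights and put $\epsilon=4\Omega/b$. Choose $b$ so that $\epsilon<1/8$ and $(1+\alpha)\epsilon<1-\alpha/\beta$. Then for all $w\ge1$,

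$$\alpha(w/\beta+\epsilon)<w-\epsilon,\qquad 3w/4+\epsilon<w-\epsilon.\tag{5}$$

### B. Properties of Best Responses

Router $n$ *sits at* a level $v$, not necessarily its own, if $v/b\le\mu_n<v$. It sits at no more than one level. It is *low* or *high* if it sits at its own low or high level. A flow is *open* if it has no controller or a low controller, and *closed* if it has a high controller. A closed flow has rate zero.

A router is *drawn to* one of its own levels $v$ if the following conditions hold:

- Each flow it owns at $v$ is open or closed, and the open ones have total weight $w\ge1$.
- The flows it owns at its other level, omitting closed ones, have total weight at most $w/\beta$.
- Each flow it controls has weight at most $w/\beta$.

These conditions do not depend on the router's own price.

*Lemma 3:* If a router is drawn to $v$, its best responses lie in $[v/4,3v/4]$, and if $\mu$ is an $\alpha$-equilibrium, it sits at $v$. Moreover, in an $\alpha$-equilibrium every hub is low or high.

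*Proof:* At price $p$, flows with choke price at most $p$ yield nothing. By (3), flows with choke price above $bp$ yield at most $\epsilon$ in total. Any further income comes from the level at which the router sits.

A router drawn to $v$ therefore earns at most $w/\beta+\epsilon$ unless it sits at $v$. If it sits at $v$ but outside $[v/4,3v/4]$, it earns at most $3w/4+\epsilon$. At price $v/2$ it earns at least $w(1-2/b^2)\ge w-\epsilon$, because the controllers of its open flows at $v$ charge less than $v/b^2$. The first two claims follow from (5).

A hub can always earn $\beta^3$. If it is neither low nor high, it earns at most $\beta^2+\epsilon$, which (5) rules out. ■

Each vertex set $Q$ defines a *pattern*. In a block $i\in Q$, the hub, the plus routers and the exit are low, and the minus routers are high. In a block $i\notin Q$, low and high are exchanged.

*Lemma 4:* (a) A router other than a hub is drawn to its level in the pattern if the controllers of the flows it owns follow the pattern.

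(b) If all exits follow the pattern, the hub of block $i$ is drawn to its high level when $i$ has an out-neighbor in $Q$, and to its low level otherwise.

*Proof:* Consider a router of layer 1. The flows it controls have weight $\omega_1=1$. If its hub is low, it owns open weight $\beta^2$ at its pattern level and weight $\beta$ at the other level. If its hub is high, it owns open weight $\beta$ at its pattern level and a closed flow at the other.

A router of layer $t+1$ owns $K$ open flows at its pattern level, of total weight $K\omega_t=\beta\omega_{t+1}$. Its other $K$ flows are closed. Each flow it controls has weight at most $\omega_{t+1}$.

The flows controlled by an exit have weight $\beta^4$. If $i\in Q$, the exit owns open weight $\beta^6$ at its low level, against $\beta^5$ at its high level. Otherwise only the flow of weight $\beta^5$ is open, and the other is closed.

The flows controlled by a hub have weight $\beta^2$. If $i$ has an out-neighbor in $Q$, the hub owns open weight at least $\beta^4$ at its high level, against $\beta^3$ at its low level. Otherwise all flows at its high level are closed, and it is drawn to its low level with $w=\beta^3$. ■

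### C. System Properties

*Lemma 5:* If the network has an $\alpha$-equilibrium, then $\Gamma$ has a kernel. If $\Gamma$ has a kernel, then the network has an exact equilibrium.

*Proof:* Given an $\alpha$-equilibrium, let $Q$ be the set of blocks with a low hub. By Lemma 3, the other hubs are high. Applying Lemmas 3 and 4(a) layer by layer, and then to the exits, shows that all routers follow the pattern of $Q$. By Lemmas 3 and 4(b), $Q$ is a kernel.

Conversely, let $Q$ be a kernel and let $v_n$ be the level of router $n$ in its pattern. Restrict each $\mu_n$ to $[v_n/4,3v_n/4]$. On this box every router sits at $v_n$, and by Lemma 4 it is drawn to $v_n$.

Consider a flow with choke price $v$. If $v<v_k$ for some router $k$ on its route, it is zero throughout the box. Otherwise its route price is at most $\frac34(1+b^{-2})v<v$, so (3) is a concave quadratic in $p$. Hence each $R_n$ is concave in $\mu_n$ on the box.

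A game on a product of compact intervals has a pure equilibrium if the payoffs are continuous and each is concave in the player's own strategy [8]. By Lemma 3, an equilibrium on the box is an equilibrium of the unrestricted game. ■

*Proposition 3:* Fix $h=2$, $d\ge8$ and $1\le\alpha<\lfloor d/4\rfloor$.

(a) For every $L>0$, some $L$-elastic network satisfying Assumptions 1 and 2 has no $\alpha$-equilibrium.

(b) For networks of linear flows satisfying Assumption 2, it is NP-hard to distinguish those with an exact equilibrium from those with no $\alpha$-equilibrium.

*Proof:* A directed cycle of length three has no kernel, so (a) follows from Lemmas 5 and 1.

Deciding whether a directed graph with in-degrees and out-degrees at most two has a kernel is NP-complete [9]. Our blocks have constant size, $b$ can be taken linear in the size of $\Gamma$, and the levels can be taken at most $b^{4M}$. The construction is thus polynomial, and (b) follows from Lemma 5. ■

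Linear flows come from quadratic utilities, which satisfy Assumption 1 except for a jump of $U_m''$ at $C_m$. Part (b) says that, unless P = NP, even these utilities admit no efficiently checkable criterion for the existence of an equilibrium.

## VI. Exact Threshold for Unbounded Marginal Utilities

Assumption 1 excludes utilities of logarithmic type, which underlie proportional fairness [10]. The following weaker assumption admits them.

*Assumption 3:* Each $D_m$ is continuous and non-increasing on $[0,\infty)$, with $D_m(0)=C_m$, and $\lambda D_m(\lambda)$ is bounded.

For this class, any obstruction to Lemma 2 can be turned into a network without an approximate equilibrium.

*Lemma 6:* Fix the routes. Suppose that for each router $n$ there are weights $a^n_m\ge0$, supported on $G(n)$ and summing to $\alpha_0$, such that every nonempty family of routes of positive $a^n$-weight has a member of load at least one. Then for $1\le\alpha<\alpha_0$ there are demands satisfying Assumption 3 that admit no $\alpha$-equilibrium.

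*Proof:* Let $n(1),n(2),\dots$ run cyclically through the routers. Put $\chi(t)=[1-t^q]^+$ and $\kappa=\max_{t\ge0} t\chi(t)$. Since $\kappa\to1$ as $q\to\infty$, we can choose $q$ and $b>1$ with

$$\kappa\alpha_0/\alpha>1+\alpha_0/(b-1).$$

Define

$$D_m(\lambda)=\sum_{s\ge1}a_m^{n(s)}\,b^{-s}\chi(\lambda/b^s).\tag{6}$$

The series converges uniformly and $\lambda D_m(\lambda)\le\alpha_0b/(b-1)$, so Assumption 3 holds.

Fix any $\mu$ and let $t$ attain $\kappa$. Let router $n$ charge $tb^s$, with $n(s)=n$ and $s\to\infty$. The other prices become negligible relative to $b^s$, which shows that $T_n(\mu)\ge\kappa\alpha_0$. In an $\alpha$-equilibrium, every router therefore earns more than $1+\alpha_0/(b-1)$.

Take the least $s\ge1$ with $b^s>\min_k\mu_k$. Use the weights $a^{n(s)}$, and let $J$ be the family of routes of positive weight with $\lambda_m<b^s$. Consider any router $k$ with $\mu_k<b^s$. The terms of (6) before index $s$ vanish on every route. The terms after $s$ give $k$ at most $\alpha_0/(b-1)$, and term $s$ gives it at most $\mu_kb^{-s}w_k(J)$. Hence

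$$\mu_kb^{-s}w_k(J)>1.$$

In particular, $J$ is nonempty. The inequality applies to every router on a route $m\in J$, so the load of every $m\in J$ is less than $\lambda_mb^{-s}<1$. This contradicts the hypothesis. ■

Every nonzero demand of the form (6) is strictly decreasing and of order $1/\lambda$ at large prices. It thus comes from a strictly concave utility whose derivative is of order $1/x$ near zero.

*Proposition 4:* Under Assumptions 2 and 3, the following hold.

(a) For $\alpha>A_d$, every network with parameters $h,d$ has an $\alpha$-equilibrium. For $1\le\alpha<A_d$, some such network has none.

(b) For networks with $M$ routers and any number of hosts, the corresponding threshold is $(1+o(1))M\ln M$.

*Proof:* In the proof of Proposition 1, $T$ is still finite but may not be attained. Choose a price that earns $T'\ge T/(1+\epsilon)$, and define the weights with $T'$ in place of $T$. This yields a $(1+\epsilon)\alpha$-equilibrium and proves both upper bounds.

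For the lower bound in (a), let the routers be the points of $\{1,\dots,h\}^d$. Each axis-parallel line is a route, and each router has a private route. Let $a^n$ give weight one to the private route of $n$, and weight $A_j-A_{j-1}$ to the line through $n$ in direction $j$. The total is $A_d$.

If $J$ contains only the private route, its load is one. Otherwise let $j$ be the largest direction in $J$. Then $w_n(J)\le A_j$, and lines through $n$ meet only at $n$. By (4), the line in direction $j$ has load at least one, so Lemma 6 applies.

For the lower bound in (b), put $\sigma_j=1+\frac12+\dots+\frac1j$. For each $n$, list the routers as $k_1=n,k_2,\dots,k_M$ and create the $M$ routes $\{k_1,\dots,k_j\}$. Let $a^n$ give these routes the weights $\sigma_j$, and all other routes weight zero. If the longest route in $J$ has length $j$, then $w_{k_i}(J)\le(j-i+1)\sigma_j$ for $i\le j$, so this route has load at least one. Lemma 6 applies with $\alpha_0=\sum_j\sigma_j\ge M\ln M-M$. ■

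For example, the threshold for $h=2$ and $d=1$ is $(3+\sqrt5)/2$.

## VII. Extensions

### A. Routers with Their Own Traffic

Non-existence persists when every user has a utility satisfying Assumption 1 and gains are measured in net benefit. Start from a network of Proposition 2 or 3(a). Give each router an additional private host, small enough that a margin as in (2) remains, and enlarge the capacities accordingly. Every router can now secure some income $\rho>0$ on its own.

Next give each router traffic that needs no relay, with $U_n'(0)\le\theta$. This adds at most $\theta C_n$ to its net benefit. In an $\alpha$-equilibrium we have $(\mu_n+\theta)C_n\ge\rho/\alpha$, so for small $\theta$ all prices exceed $\theta$. Every router then prefers relaying to sending, and drops nothing even if another router changes its price. Thus (1) gives the relay incomes, and $T_n\le\alpha(R_n+\theta C_n)$ for all $n$. For small $\theta$, this contradicts (2).

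### B. Packet Loss

In [1], a router is paid for packets that are dropped further along the route, and hosts do not react to the loss. Under these conventions, Proposition 1 fails for every factor if the capacity condition is removed.

*Proposition 5:* For all $\alpha\ge1$ and $L>0$, there is an $L$-elastic network with three hosts satisfying Assumption 1 and two routers, one of small capacity, that has no $\alpha$-equilibrium.

*Proof:* Put $\beta=2\alpha$ and $b=9\alpha$. One host uses router 1 and then router 2. Its demand is the sum of two linear demands, with $(v,w)=(b,\beta^2)$ and $(b^2,1)$. Routers 1 and 2 have private linear flows with $(v,w)=(b^3,\beta)$ and $(1,1)$, respectively. Router 1 has ample capacity, and $C_2=4/b^2$. As router 2 is last on its routes, (1) still gives $I_1$, $I_2$ and $R_1$, while $R_2=\mu_2\min\{I_2,C_2\}$.

Suppose that $\mu$ is an $\alpha$-equilibrium. If $\mu_1\ge b^2$, the shared flow is zero, so $R_2>0$ forces $\mu_2<1$. Then $T_1\ge\beta^2(1-2/b)>\alpha\beta\ge\alpha R_1$, a contradiction.

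If $\mu_1<b^2$, router 1 earns at most $4\beta/b<1$ from its private flow. It needs $R_1\ge\beta/\alpha=2$, which forces $\mu_1+\mu_2<b$. Hence $R_2\le bC_2=4/b$. But $C_2$ suffices to carry the component $(b^2,1)$, so the price $b^2/2$ gives $T_2\ge1-2/b>4\alpha/b$, again a contradiction.

The proof of Lemma 1, with $C_2$ held fixed, completes the argument. ■

### C. Unit Buyers

In the model of [4], sellers are the vertices of a simple graph. Each edge buys one unit from both endpoints if their prices sum to at most its value. An exact pure equilibrium is *non-malicious* if every seller without revenue charges zero. A small version of the feedback loop in Section V answers the existence question of [4].

*Proposition 6:* There is a graph with exactly one cycle that has no non-malicious equilibrium.

*Proof:* Take a cycle with edges $12,23,34,41$ of values $6.5,\,5.5,\,4.5,\,2.5$. Put $P=(6,5,4,3)$ and $e=(\frac32,0,0,-\frac12)$. Give seller $n$ a further $100$ edges of value $P_n+e_n/100$ and $100(P_n-1)$ edges of value one. Each of these edges leads to a new auxiliary seller, who is also joined to $10^5$ new leaves by edges of value $10^{-4}$.

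Consider a non-malicious equilibrium. If an auxiliary seller charged more than $10^{-4}$, it would earn less than 7. Its leaves would charge zero, so it could earn 10. Hence every auxiliary price is at most $10^{-4}$.

Seller $n$ can thus earn at least $100P_n-0.06$. Any price farther than $0.2$ from both $1$ and $P_n$ earns at most $100P_n-20$ off the cycle and at most $13$ on it. So each cycle seller is within $0.2$ of $1$ (write $x_n=1$) or of $P_n$ (write $x_n=0$). For $n\le3$, the edge from $n$ to $n+1$ buys exactly when $x_n=1$. The edge $41$ buys exactly when $x_4=x_1=1$.

Let $c$ count the cycle edges that buy from $n$ at the price considered. Up to an error of $0.1$, the best revenue near $1$ is $100P_n+c$, and the best revenue near $P_n$ is $100P_n+e_n+P_nc$. Up to an error of $0.2$, the advantages of the high price for the four sellers are therefore

$$\tfrac12-x_4,\qquad4x_1-1,\qquad3x_2-1,\qquad2x_3-x_1-\tfrac12.$$

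Each has absolute value at least $\frac12$. It follows that $x_1=x_4$ and $x_{n+1}=1-x_n$ for $n=1,2,3$, which is impossible. ■

## VIII. Conclusions

The individual optimality obtained in [1] in the limit $L\to0$ does not extend to any $L>0$, even up to a constant factor. In loss-free networks of hosts and routers, the best factor that can be guaranteed is $\Theta(h)$ for bounded $d$ and $\Theta(d)$ for bounded $h$. With bounded revenues and possibly unbounded marginal utilities, the threshold is exactly $A_d$.

We have not determined the threshold under Assumption 1 when $h$ and $d$ both grow; it lies between orders $h+d$ and $hd$. Our examples also use users whose valuations differ greatly, and better bounds may hold for identical users.
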